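# Short Proofs for Augmented Lagrangian Duality and Convergence of Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the zero duality gap criterion and the convergence theorems of Huang and Yang (2005). Suppose that the primal value is not $-\infty$. Then lower semicontinuity of the perturbation function at the origin, together with a dual value above $-\infty$, is sufficient for a zero duality gap for every generalized augmenting function. The converse is false as published: it holds for all problems exactly when the augmenting function is continuous at the origin. The convergence theorems concern twice continuously differentiable programs under the linear independence constraint qualification. We prove them under their original hypotheses by taking the active constraints as coordinates, so that neither multipliers nor tangent directions need to be followed to a limit. The same method treats feasible limits of local minimizers for any convex augmenting function and both types of constraints, when the multiplier estimates are bounded and the penalty parameters tend to infinity.

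**Key words:** augmented Lagrangian, local coordinates, perturbation function, second-order necessary condition, zero duality gap

## 1. Introduction

Rockafellar [11] related the duality gap of the quadratic augmented Lagrangian to the lower semicontinuity of a perturbation function. Convex augmenting functions were treated in [12], and nonconvex ones in [7, 13]. Huang and Yang [8, Theorem 2.1] stated a zero duality gap criterion for all lower semicontinuous, level-bounded augmenting functions, deducing it from four results of [13]. Dolgopolik has since given an axiomatic treatment [4], in which continuity of the augmenting function at the origin is used to verify some of the axioms. A version for penalty functions is in [5, Theorem 2].

A second subject of [8] is the passage of optimality conditions from the augmented Lagrangian problems to the constrained program, under the linear independence constraint qualification (LICQ). The proof there has two steps. A normalization argument produces a convergent subsequence of multipliers, and a theorem from [3] approximates each tangent direction at the limit by tangent directions at the iterates. The simplest version known to us is the penalty argument of Bertsekas [2, Section 3.1.1], which performs the same two steps by a least-squares formula and an orthogonal projection. For results under weaker constraint qualifications, see [1].

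In this paper, both parts of [8] are proved directly. In Section 2, the sufficiency half of the criterion is obtained in full generality from one inequality. This is the classical penalty argument reduced to its essentials, and we claim no new idea for it. The necessity half cannot be proved as stated, because it is false. We prove it for augmenting functions continuous at the origin and give a counterexample for every other augmenting function.

In Section 3, we prove Theorems 3.1–3.3 of [8] at full strength, with neither of the two steps above. When the active constraints are used as coordinates, the optimality conditions become equations and weak inequalities for the derivatives of one fixed function. They therefore pass to the limit by continuity. The only tool beyond elementary calculus is the inverse function theorem. These coordinates are the standard ones of Jongen, Jonker and Twilt [9], and the invariance of optimality conditions under changes of coordinates is also worked out by Mascarenhas [10]. Our simplification is to use a single chart for the limit and for the possibly infeasible iterates. For sequences of local minimizers, it also answers the question on general convex augmenting functions raised at the end of [8].

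## 2. Zero Duality Gap for Generalized Augmented Lagrangians

Let $f:R^n\times R^m\to[-\infty,+\infty]$, and define the perturbation function and the primal value by
$$p(u)=\inf_{x\in R^n} f(x,u),\qquad M_P=p(0).$$
A *generalized augmenting function* is a lower semicontinuous (lsc) function $\sigma:R^m\to[0,+\infty]$ that has bounded level sets and vanishes exactly at $0$. For $y\in R^m$ and $r>0$, put
$$l(x,y,r)=\inf_u\{f(x,u)-\langle y,u\rangle+r\sigma(u)\},$$
where $u$ ranges over the set on which $\sigma$ is finite. Interchanging two infima, we write the dual function as
$$\psi(y,r)=\inf_x l(x,y,r)=\inf_u\{p(u)-\langle y,u\rangle+r\sigma(u)\}. \tag{1}$$
The dual value is $M_D=\sup\{\psi(y,r):y\in R^m,\ r>0\}$. The choice $u=0$ in (1) gives $M_D\le M_P$.

We shall use the implication
$$\sigma(u^k)\to0\quad\Longrightarrow\quad u^k\to0. \tag{2}$$
It holds because such a sequence is bounded and, by lower semicontinuity, $\sigma$ vanishes at each of its cluster points.

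**THEOREM 2.1.** *Let $M_P>-\infty$, and consider the conditions*

(a) *$p$ is lsc at $0$;*

(b) *$\psi(\bar y,\bar r)>-\infty$ for some $\bar y\in R^m$ and $\bar r>0$.*

*Together, (a) and (b) imply $M_P=M_D$. Conversely, $M_P=M_D$ implies (b), and it implies (a) if $\sigma$ is continuous at $0$.*

*Proof.* Assume (a) and (b), and let $\alpha>M_D$ be real. By (1), for each positive integer $k$ there is $u^k$ with
$$\psi(\bar y,\bar r)+k\sigma(u^k)\le p(u^k)-\langle\bar y,u^k\rangle+(\bar r+k)\sigma(u^k)<\alpha .$$
The outer terms show that $\sigma(u^k)\to0$, so $u^k\to0$ by (2). Since $p(u^k)<\alpha+\langle\bar y,u^k\rangle$, condition (a) gives $M_P\le\alpha$. Hence $M_P\le M_D$.

Conversely, if $M_D=M_P>-\infty$, then (b) is immediate. If $\sigma$ is continuous at $0$, letting $u\to0$ in (1) gives $\psi(y,r)\le\liminf_{u\to0}p(u)$ for all $y$ and $r$. Thus $p(0)=M_D\le\liminf_{u\to0}p(u)$. □

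Theorem 2.1 of [8] asserts the converse without the continuity assumption. That assumption cannot be weakened.

**PROPOSITION 2.1.** *For every generalized augmenting function $\sigma$ that is discontinuous at $0$, there is a bounded function $f$ for which $M_P=M_D$ but (a) fails.*

*Proof.* Take $f(x,u)=p(u)=-\min\{\sigma(u),1\}$. Then $M_P=0=\psi(0,1)$, so $M_P=M_D$. Since $\limsup_{u\to0}\sigma(u)>0$, we have $\liminf_{u\to0}p(u)<0=p(0)$. □

We turn to the constrained program
$$(\mathrm{CP})\qquad \inf\{f_0(x):x\in X,\ G(x)\in K\},$$
where $X\subset R^n$, $G=(g_1,\dots,g_m)$ and $K=R_-^{m_1}\times\{0\}\subset R^m$. Its parameterization is $f(x,u)=f_0(x)$ if $x\in X$ and $G(x)+u\in K$, and $f(x,u)=+\infty$ otherwise. For this $f$, Theorem 2.1 gives the corrected form of [8, Theorem 2.2].

*Remark 2.1.* The failure also occurs for smooth programs. Minimize $e^{-x}$ over $X=R$ subject to $xe^{-x}=0$, and take $\sigma(0)=0$ and $\sigma(u)=1+|u|$ for $u\ne0$. Since $p\ge0$ and $p(0)=1$, we have $\psi(0,1)=1=M_P$. Yet $p(-ke^{-k})\le e^{-k}$, so $p$ is not lsc at $0$.

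The nonlinear Lagrangian $\max\{e^{-x},d|x|e^{-x}\}$ of this program has infimum $0$ for every $d\ge0$, so its dual has a gap. Thus the equivalence of the two zero gap properties in [8, Theorem 2.4] also fails as stated. For continuous $\sigma$, that equivalence was established in [7].

## 3. Limits of Optimality Conditions

Throughout this section, $X=R^n$, the functions $f_0,g_1,\dots,g_m$ are twice continuously differentiable, and $\bar x$ is a feasible point of (CP). Put
$$I=\{j\le m_1:g_j(\bar x)=0\},\qquad E=\{m_1+1,\dots,m\},\qquad J=I\cup E.$$
We assume the LICQ at $\bar x$: the row vectors $\nabla g_j(\bar x)$, $j\in J$, are linearly independent. For $\mu\in R^J$, let $L_\mu=f_0+\sum_{j\in J}\mu_jg_j$.

**DEFINITION 3.1.** A point $x$, feasible or not, is a *first-order point* if $\nabla L_\mu(x)=0$ for some $\mu\in R^J$ with $\mu_j\ge0$ for $j\in I$. It is a *second-order point* if, for such a $\mu$, we also have
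$$d^T\nabla^2L_\mu(x)d\ge0\quad\text{whenever }\nabla g_j(x)d=0\text{ for all }j\in J.$$

The index sets here are always those of $\bar x$. For $x=\bar x$, these are exactly the first-order and second-order necessary conditions (8)–(10) of [8].

Choose a matrix $C$ whose rows complete the vectors $\nabla g_j(\bar x)$, $j\in J$, to a basis of $R^n$, and set
$$T(x)=(z,v),\qquad z=(g_j(x))_{j\in J},\qquad v=Cx.$$
The Jacobian $\nabla T(\bar x)$ is invertible. By the inverse function theorem, $T$ is a $C^2$ diffeomorphism from an open neighbourhood $U$ of $\bar x$ onto an open set. Let $F=f_0\circ T^{-1}$, and denote its partial derivatives by subscripts. If $z$ or $v$ has no components, the conditions involving it are void.

**LEMMA 3.1.** *A point $x\in U$ is a first-order point if and only if, at $T(x)$,*
$$F_v=0,\qquad F_{z_j}\le0\quad(j\in I). \tag{3}$$
*It is a second-order point if and only if, in addition,*
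$$F_{vv}\text{ is positive semidefinite}. \tag{4}$$
*Consequently, if a sequence of first-order (second-order) points converges to $\bar x$, then $\bar x$ is a first-order (second-order) point.*

*Proof.* On $U$ we have $L_\mu=H\circ T$, where $H(z,v)=F(z,v)+\langle\mu,z\rangle$. Since $\nabla T(x)$ is invertible, $\nabla L_\mu(x)=0$ if and only if $\nabla H(T(x))=0$. This means that $F_v=0$ and $\mu=-F_z$, which proves the first assertion.

For this $\mu$, the term containing $\nabla H$ drops out of the second-order chain rule. As $\nabla^2H=\nabla^2F$, we get
$$d^T\nabla^2L_\mu(x)d=w^T\nabla^2F(T(x))w,\qquad w=\nabla T(x)d.$$
The directions with $\nabla g_j(x)d=0$ for all $j\in J$ correspond exactly to the vectors $w$ with zero $z$-component. This proves the second assertion. The last one follows because the derivatives in (3) and (4) are continuous. □

### 3.1. PROXIMAL LAGRANGIAN PROBLEMS

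Let $\sigma(u)=\frac12|u|^2$, and consider the minimization of $l(\cdot,y^k,r_k)$. Given a point $x^k$, write
$$s_j^k=y_j^k+r_kg_j(x^k),\qquad A_k=E\cup\{j\le m_1:s_j^k>0\},\qquad B_k=\{j\le m_1:s_j^k=0\}.$$
With all derivatives evaluated at $x^k$, the conditions imposed on $x^k$ in [8, (11) and (14)] are
$$\nabla f_0+\sum_{j\in A_k}s_j^k\nabla g_j=0 \tag{5}$$
and, for every $d\in R^n$,
$$d^T\Big(\nabla^2f_0+\sum_{j\in A_k}s_j^k\nabla^2g_j\Big)d+r_k\sum_{j\in A_k}(\nabla g_jd)^2+\sum_{j\in B_k}[(\nabla g_jd)^+]^2\ge0. \tag{6}$$
The coefficients of the last two sums will play no role. The next result is [8, Theorems 3.1 and 3.2].

**THEOREM 3.1.** *Let $\{y^k\}$ be bounded, $0<r_k\to+\infty$ and $x^k\to\bar x$, where $\bar x$ is feasible and satisfies the LICQ. If every $x^k$ satisfies (5), then $\bar x$ satisfies the first-order necessary condition of (CP). If every $x^k$ also satisfies (6), then $\bar x$ satisfies the second-order necessary condition.*

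*Proof.* For $j\notin J$ we have $g_j(\bar x)<0$, so $s_j^k\to-\infty$. Hence $A_k\cup B_k\subset J$ for large $k$. Take $\mu_j=s_j^k$ on $A_k$ and $\mu_j=0$ on $J\setminus A_k$. Then (5) says that $x^k$ is a first-order point. The last two sums in (6) vanish when $\nabla g_j(x^k)d=0$ for all $j\in J$, so (6) makes $x^k$ a second-order point. Apply Lemma 3.1. □

### 3.2. GENERAL AUGMENTED LAGRANGIAN PROBLEMS

When $m_1=0$, the conditions imposed on $x^k$ in [8, (24)–(26)] say precisely that $x^k$ is a second-order point. Thus [8, Theorem 3.3] reads as follows.

**THEOREM 3.2.** *Let $m_1=0$, and let $x^k\to\bar x$, where $\bar x$ is feasible and satisfies the LICQ. Then $\nabla g_1(x^k),\dots,\nabla g_m(x^k)$ are linearly independent for large $k$. If every $x^k$ is a second-order point, then $\bar x$ satisfies the second-order necessary condition of (CP).*

*Proof.* For $x^k\in U$, these gradients are rows of the invertible matrix $\nabla T(x^k)$. The rest is Lemma 3.1. □

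*Remark 3.1.* In [8], the hypothesis on $x^k$ is verified for local minimizers by means of a theorem on convex composite optimization. In our coordinates it is immediate. For $m_1=0$, the augmented Lagrangian is
$$F(z,v)+\langle y,z\rangle+r\sigma(-z).$$
A local minimizer in $U$ with finite value locally minimizes $F(z,\cdot)$ for its own $z$, so (3) and (4) hold. Convexity of $\sigma$ is not needed.

This completes the proofs of the convergence theorems of [8]. The case of a general convex $\sigma$ with both types of constraints was left open there, because $l$ then has no explicit formula. We treat it for local minimizers by keeping $u$ as a variable. The idea of fixing $u$ to obtain a solution of a perturbed program goes back to Everett [6].

**THEOREM 3.3.** *Let $\sigma$ be a convex generalized augmenting function, possibly taking the value $+\infty$, and let $0\le m_1\le m$. Let $\{y^k\}$ be bounded and $0<r_k\to+\infty$. Suppose that $x^k$ is a local minimizer of $l(\cdot,y^k,r_k)$ with finite value, and that $x^k\to\bar x$, where $\bar x$ is feasible and satisfies the LICQ. Then $x^k$ is a second-order point for large $k$, and $\bar x$ satisfies the second-order necessary condition of (CP).*

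*Proof.* Put $\theta_k(u)=\sigma(u)-\langle y^k,u\rangle/r_k$ and $\varepsilon_k=|y^k|/r_k\to0$. Then
$$l(x,y^k,r_k)=f_0(x)+r_k\inf\{\theta_k(u):G(x)+u\in K\}.$$
By (2), there is $a>0$ with $\sigma\ge a$ on the unit sphere. Convexity and $\sigma(0)=0$ then give $|u|\le1+\sigma(u)/a$ for all $u$. Hence, for large $k$,
$$\theta_k(u)\ge\tfrac12\sigma(u)-\varepsilon_k\qquad(u\in R^m). \tag{7}$$
Thus $\theta_k$ is lsc and level-bounded, and the infimum for $x=x^k$ is attained at some $u^k$. By local minimality,
$$f_0(x)+r_k\theta_k(u)\ge f_0(x^k)+r_k\theta_k(u^k) \tag{8}$$
whenever $x$ is near $x^k$ and $G(x)+u\in K$.

We first show that $u^k\to0$. Write $T(x^k)=(z^k,v^k)$, so that $z^k\to0$. For small $t>0$, put
$$x_t=T^{-1}((1-t)z^k,v^k).$$
The functions $F$ and $g_j\circ T^{-1}$ have a common Lipschitz constant $\kappa$ on a ball about $T(\bar x)$. For large $k$ and $j\notin J$, the inequality $u_j^k\le-g_j(x^k)$ therefore yields
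$$g_j(x_t)+(1-t)u_j^k\le t\big(g_j(x^k)+\kappa|z^k|\big)<0.$$
For $j\in J$, the left side equals $(1-t)(g_j(x^k)+u_j^k)$. So (8) applies to the pair $(x_t,(1-t)u^k)$. We have
$$f_0(x_t)\le f_0(x^k)+\kappa t|z^k|,\qquad \theta_k((1-t)u^k)\le(1-t)\theta_k(u^k),$$
and hence $r_k\theta_k(u^k)\le\kappa|z^k|$. Now (7) gives $\sigma(u^k)\to0$, and (2) gives $u^k\to0$.

It follows that $g_j(x^k)+u_j^k<0$ for $j\notin J$ and large $k$. These inequalities persist for $x$ near $x^k$. Taking $u=u^k$ in (8), we see that $(z^k,v^k)$ locally minimizes $F$ subject only to
$$z_j\le z_j^k\quad(j\in I),\qquad z_j=z_j^k\quad(j\in E).$$
Varying $v$, and then decreasing each $z_j$ with $j\in I$, gives (3) and (4) at $T(x^k)$. Lemma 3.1 completes the proof. □

## 4. Conclusions

The sufficiency half of the Huang–Yang criterion follows from one inequality. Its necessity half is valid for all problems exactly when the augmenting function is continuous at the origin. Under the LICQ, their three convergence theorems reduce to the continuity of the derivatives of the objective in coordinates formed from the active constraints. With bounded multiplier estimates and penalty parameters tending to infinity, the same coordinates handle feasible limits of local minimizers for every convex augmenting function.

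The chart depends on the LICQ, so the argument does not give the results known under weaker constraint qualifications.
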